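# Randomized block proximal methods with locally Lipschitz gradient: the exact growth threshold and a synchronized linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized block proximal gradient methods usually let each block find its own stepsize by backtracking. When the partial gradients are only locally Lipschitz continuous, accumulation points of the iterates are known to be stationary, but there may be none. We determine what these methods achieve when no boundedness is assumed. Let $L(R)$ bound the block Lipschitz moduli within distance $R$ of the initial point. With the Armijo test, approximate stationarity is guaranteed if and only if $\int^\infty L^{-1/2}=\infty$, and we give matching upper and lower complexity bounds. With the weaker test of Pérez-Aros and Torregrosa-Belén, the exact condition is $\int^\infty L^{-1}=\infty$. Under either test, randomized coordinate descent can stall forever above the optimal value of a $C^\infty$ convex function of three variables that attains its minimum. We then show that one shared stepsize removes the obstruction for every $L$. The resulting method has the complexity order of the full gradient method. On convex problems its iterates converge almost surely, at a rate $O(N/k)$ that involves only local moduli.

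## 1 Introduction

Block-coordinate algorithms update a small part of the variables at a time, which makes them a standard tool for large problems of the form

$$\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x),\tag{P}$$

with $f$ smooth and $g$ block-separable. Powell [17] showed that cyclic coordinate minimization can cycle. Random selection of the blocks has led to a complete complexity theory, both for convex problems [9, 13, 18] and for nonconvex ones [10, 15]. That theory assumes globally Lipschitz partial gradients, which excludes models as basic as matrix factorization.

Pérez-Aros and Torregrosa-Belén [16] replaced this assumption by a local one. Their method backtracks within the selected block, and they prove that almost surely every accumulation point is stationary. They also observe that the stepsizes may vanish along unbounded sequences, a case on which their theorem is silent.

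For the full gradient method this case is harmless. With Armijo backtracking it reaches approximate stationarity on every smooth function that is bounded below. On convex problems it converges to a minimizer whenever one exists [3, 19]. It is natural to expect the same of the randomized block method.

We show that this expectation is false. A block with a tiny gradient and a long stepsize can carry the iterates into a region where the other blocks have huge curvature. Those blocks then freeze, although their gradients remain large. We find exactly how fast the curvature may grow before this happens, and we show how to prevent it.

### 1.1 Related works on methods without global Lipschitz continuity

For one block, convergence under local assumptions is studied in [3, 12, 19] for convex problems and in [7, 8, 22] for nonconvex ones. Patel and Berahas [14] show that gradient descent with prescribed diminishing stepsizes can diverge under local Lipschitz continuity.

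For randomized blocks, the global assumption has been replaced by relative smoothness [6] and by Hölder continuity [11]. Recent works obtain convergence from error bounds [23] or from the Kurdyka–Łojasiewicz property [24]. To our knowledge, no earlier work determines how the behavior of block-wise backtracking depends on the growth of the local moduli.

Our counterexample builds on the classical fact that coordinate descent can stall at a kink of a convex function [21]. Here the function is smooth, and the algorithm creates the kink by escaping to infinity. The smooth convex counterexamples of Bolte and Pauwels [4] exhibit a different failure, namely nonconvergence of bounded iterates. Our integral condition is in the spirit of Osgood-type criteria for non-explosion of differential equations.

The shared stepsize adapts the nonincreasing backtracking of Beck and Teboulle [2]. Its convex analysis starts from the fixed-stepsize estimates of [9, 13] and the stochastic Fejér argument of [5]. The new difficulty is that rejected steps bias the sampling.

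### 1.2 Main contributions

- We bound the complexity of the method of [16], and of its Armijo version, with no boundedness assumption (Theorem 4.1). For the Armijo version the bound is tight, already on smooth convex functions with minimizers (Theorem 4.3).
- We obtain a necessary and sufficient condition on the growth of the moduli under each test (Theorem 4.5). Quadratic growth is critical for the Armijo test. There the block method can need $e^{c/\gamma}$ iterations to reach accuracy $\gamma$, while the one-block method needs $O(\gamma^{-4})$.
- We prove that a synchronized linesearch works for every growth (Theorem 4.6). On convex problems, it yields almost sure convergence of the iterates and a rate $O(N/k)$, with no assumption on the level sets (Theorem 4.7).

### 1.3 Outline of the paper

Section 2 fixes the notation and proves two lemmas. Section 3 presents the algorithms, and Section 4 analyzes them. Section 5 specializes the results to polynomial growth. Section 6 lists some open questions.

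## 2 Notation and preliminaries

Vectors $x\in\mathbb R^n$ are split into $N$ blocks $x_i=U_i^Tx$, where $I_n=[U_1,\dots,U_N]$, and $\nabla_if:=U_i^T\nabla f$. The indices $i_0,i_1,\dots$ are independent and uniform on $\{1,\dots,N\}$. We write $\mathbb E_k$ for the expectation conditional on $i_0,\dots,i_{k-1}$.

We use two standard facts about a nonnegative supermartingale $(M_k)$. It converges almost surely, and it satisfies Ville's inequality $\mathbb P(\sup_kM_k\ge r)\le\mathbb E[M_0]/r$.

A *growth function* is a continuous nondecreasing function $L:[0,\infty[\,\to[1,\infty[$. We set $L(\infty):=\sup L$.

**Assumption 1.**

(i) The function $f$ is continuously differentiable, and there is a growth function $L$ such that, for all $i$ and $R$,
$$\|\nabla_if(x+U_is)-\nabla_if(x)\|\le L(R)\|s\|$$
whenever $x$ and $x+U_is$ lie within distance $R$ of $x^0$.

(ii) We have $g(x)=\sum_ig_i(x_i)$, with each $g_i$ proper, lower semicontinuous and convex.

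(iii) The initial gap $\Delta:=\varphi(x^0)-\inf\varphi$ is finite and positive.

By compactness, every smooth $f$ with block-wise locally Lipschitz gradient on $\mathbb R^n$ satisfies (i) for some $L$. Unlike [16], we take $g$ convex. All our counterexamples have $g=0$, so they also belong to the setting of [16].

### 2.1 Preliminary estimates

For $x\in\operatorname{dom}g$ and $\tau>0$, let
$$d_i(x,\tau):=\operatorname{prox}_{\tau g_i}\big(x_i-\tau\nabla_if(x)\big)-x_i .$$
The optimality condition of the proximal problem gives, for $d=d_i(x,\tau)$,
$$\langle\nabla_if(x),d\rangle+g_i(x_i+d)-g_i(x_i)\le-\|d\|^2/\tau.\tag{1}$$
Moreover, $\|d_i(x,\tau)\|/\tau$ is nonincreasing in $\tau$ [1, Theorem 10.9].

Fix a maximal stepsize $\bar\tau>0$. We measure stationarity by
$$G(x):=\frac1{\bar\tau}\Big(\sum_i\|d_i(x,\bar\tau)\|^2\Big)^{1/2},\qquad T_\gamma:=\inf\{k:G(x^k)\le\gamma\}.$$
Thus $G=\|\nabla f\|$ when $g=0$. We also set
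$$r_k:=\varphi(x^k)-\inf\varphi,\qquad h:=\sqrt{2\bar\tau\Delta},\qquad \varrho(x):=h+\sqrt{\|x-x^0\|^2+h^2}.$$
Note that $\varrho(x)\ge\|x-x^0\|+h$, $\|\nabla\varrho\|\le1$ and $\nabla^2\varrho\preceq I_n/h$. Hence, if $x^{k+1}=x^k+U_{i_k}D_{i_k}$ for a vector $D$ determined by the past, then
$$\mathbb E_k[\varrho(x^{k+1})]-\varrho(x^k)\le\frac{\|D\|}N+\frac{\|D\|^2}{2hN}.\tag{2}$$

The first lemma shows that trial points with small stepsizes stay in a controlled ball.

**Lemma 2.1.** *Suppose Assumption 1 holds. Let $\varphi(x)\le\varphi(x^0)$, $\tau\le\bar\tau$ and $\tau L(\varrho(x))\le1$. Then $d=d_i(x,\tau)$ satisfies*
$$f(x+U_id)\le f(x)+\langle\nabla_if(x),d\rangle+\tfrac12L(\varrho(x))\|d\|^2 .$$

*Proof.* By the descent lemma, it suffices to show that $\|d\|\le h$. Otherwise let $\theta:=h/\|d\|<1$. The descent lemma, the convexity of $g_i$ and (1) give
$$\varphi(x+\theta U_id)\le\varphi(x)-\frac{\theta\|d\|^2}\tau+\frac{\theta^2\|d\|^2}{2\tau}<\varphi(x^0)-\frac{h^2}{2\bar\tau}=\inf\varphi,$$
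which is impossible. ∎

The second lemma replaces $1/L$ by a smooth convex function.

**Lemma 2.2.** *Let $L$ be a growth function and $R\in[0,\infty]$. There is a $C^\infty$ convex nonincreasing function $E:\mathbb R\to\,]0,\infty[$ with $|E'|\le1$, $E''\le1$ and $(E')^2\le2E$, such that*
$$\frac1{L(t)}\le E(t)\le\frac2{L((t/3-1)_+)}\quad(0\le t\le3R+3),\qquad E(t)=\frac1{L(R)}\quad(t\ge3R+3).$$

*Proof.* Fix a $C^\infty$ function $q$ with $0\le q''\le1$, $q(r)=2-r$ for $r\le1$, and $q(r)=0$ for $r\ge3$. Let $\nu$ be the measure on $[0,R]$ with $\nu([t,R])=1/L(t)-1/L(R)$. Its mass is at most $1$. Define
$$E(t):=\frac1{L(R)}+\int q\Big(\frac t{1+\rho}\Big)\,d\nu(\rho).$$
For $t\ge0$ the integrand is at most $2$. It is at least $1$ if $\rho\ge t$, and it vanishes if $\rho\le t/3-1$. This gives the bounds on $E$. Differentiating under the integral gives those on $E'$ and $E''$. Finally, $0\le E(t-E'(t))\le E(t)-E'(t)^2/2$. ∎

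## 3 Adaptive and synchronized block proximal gradient algorithms

We begin with the method in which every block backtracks on its own.

> **Algorithm 1 (block-wise backtracking).** Choose $0<\underline\tau\le\bar\tau$, $\beta\in\,]0,1[$, $\alpha>0$, $a\ge0$ and $\sigma\in[0,1[$ with $a+\sigma>0$. For $k=0,1,\dots$:
>
> 1. Draw $i_k$ and choose a trial stepsize $\bar\tau_k\in[\underline\tau,\bar\tau]$.
> 2. Find the largest $\tau\in\{\beta^j\bar\tau_k:j\ge0\}$ for which $d^k:=U_{i_k}d_{i_k}(x^k,\tau)$ satisfies
> $$\varphi(x^k+d^k)\le\varphi(x^k)-(a+\sigma/\tau)\|d^k\|^2.\tag{3}$$
> 3. Choose $\lambda_k\ge0$ with $\varphi(x^k+(1+\lambda_k)d^k)\le\varphi(x^k+d^k)-\alpha\lambda_k^2\|d^k\|^2$.
> 4. Set $x^{k+1}:=x^k+(1+\lambda_k)d^k$.

The choices in Steps 1 and 3 may be any functions of $i_0,\dots,i_k$. For $\sigma=0$ this is the ARBPG method of [16], and Step 3 is its optional boosted linesearch. For $\sigma>0$, condition (3) is an Armijo test (compare [20]).

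Below, $c$ and $C$ denote positive constants that depend only on $\underline\tau,\bar\tau,\beta,\alpha,a,\sigma$. To treat both tests together, set
$$\Lambda:=\begin{cases}L&\text{if }\sigma>0,\\ L^2&\text{if }\sigma=0,\end{cases}\qquad\qquad\Phi(R):=\int_0^R\frac{d\rho}{\sqrt{\Lambda(\rho)}}.$$

At iteration $k$, let $D_i$ and $\Delta_i$ be the displacement and the decrease of $\varphi$ that would occur if $i_k=i$. Put $D:=(D_i)_i$ and $S:=\sum_i\Delta_i$. Then $\mathbb E_k[r_k-r_{k+1}]=S/N$.

**Proposition 3.1.** *Under Assumption 1, Step 2 terminates. There is $c_0>0$, depending only on the parameters, such that*
$$S\ge c_0\|D\|^2\qquad\text{and}\qquad S\ge c_0\,G(x^k)^2/\Lambda(\varrho(x^k)).$$

*Proof.* Write $\ell:=L(\varrho(x^k))\ge1$. By Lemma 2.1 and (1), the test (3) holds whenever $\tau\ell\le1$ and $\tau(\ell/2+a)\le1-\sigma$. So the accepted stepsize $\tau$ of any block is at least $c/\ell$. If $d$ and $\lambda$ are the corresponding direction and boost, then
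$$\Delta_i\ge(a+\sigma/\bar\tau+\alpha\lambda^2)\|d\|^2\ge c(1+\lambda)^2\|d\|^2 .$$
Also $\Delta_i\ge(a\tau^2+\sigma\tau)\|d\|^2/\tau^2$, and $\|d\|/\tau\ge\|d_i(x^k,\bar\tau)\|/\bar\tau$. Summing over $i$ proves both claims. ∎

In the second method all blocks share one stepsize, and a failure in any block reduces it.

> **Algorithm 2 (synchronized backtracking).** Set $\tau_0:=\bar\tau$. For $k=0,1,\dots$:
>
> 1. Draw $i=i_k$ and compute $d:=d_i(x^k,\tau_k)$.
> 2. If $f(x^k+U_id)\le f(x^k)+\langle\nabla_if(x^k),d\rangle+\|d\|^2/(2\tau_k)$, set $x^{k+1}:=x^k+U_id$ and $\tau_{k+1}:=\tau_k$.
> 3. Otherwise set $x^{k+1}:=x^k$ and $\tau_{k+1}:=\tau_k/4$.

An iteration costs one partial gradient, one block proximal step and one function value. Fixed block weights can be incorporated by rescaling the variables. By Lemma 2.1, if $\varrho(x^j)\le R$ for all $j<k$, then
$$\tau_k\ge1/\hat L(R),\qquad\text{where }\hat L(R):=\max\{1/\bar\tau,\,4L(R)\}.\tag{4}$$

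## 4 Convergence analysis

### 4.1 Complexity of block-wise backtracking

**Theorem 4.1.** *Suppose Assumption 1 holds. Let $\gamma>0$ and $\delta\in\,]0,1[$, and let $R<\infty$ satisfy $\Phi(R)\ge C(\Delta/\gamma+\sqrt\Delta)/\delta$. Then, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$T_\gamma\le\frac{CN\Delta\,\Lambda(R)}{\delta\gamma^2}.$$

*Proof.* Let $k<T_\gamma$ and write $\varrho_k:=\varrho(x^k)$. Proposition 3.1 gives
$$\|D\|\le\frac S{\sqrt{c_0S}}\le\frac{S\sqrt{\Lambda(\varrho_k)}}{c_0\gamma}.$$
The function $\Phi$ is concave, with $\Phi'=\Lambda^{-1/2}\le1$. Hence (2) yields
$$\mathbb E_k[\Phi(\varrho_{k+1})]-\Phi(\varrho_k)\le\frac1{c_0}\Big(\frac1\gamma+\frac1{2h}\Big)\frac SN .$$
Therefore
$$M_k:=\Phi(\varrho_k)+\frac1{c_0}\Big(\frac1\gamma+\frac1{2h}\Big)r_k,$$
stopped at $T_\gamma$, is a nonnegative supermartingale. Since $\varrho_0=2h$, we have $M_0\le\frac C2(\Delta/\gamma+\sqrt\Delta)$ for a suitable $C$. By Ville's inequality, $\varrho_k\le R$ for all $k\le T_\gamma$ with probability at least $1-\delta/2$.

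Let $T'$ be the minimum of $T_\gamma$ and the first $k$ with $\varrho_k>R$. Before $T'$, each iteration decreases $\varphi$ in conditional expectation by at least $c_0\gamma^2/(N\Lambda(R))$. So $\mathbb E[T']\le N\Delta\Lambda(R)/(c_0\gamma^2)$, and Markov's inequality concludes the proof. ∎

### 4.2 Lower bounds and the growth threshold

We use three scalar blocks $t,u,v$. Put
$$b:=\beta^{1/4},\qquad z:=u-bv,\qquad y:=u+bv,$$
and consider
$$F(t,u,v):=sW+e(t),\qquad W:=\sqrt{z^2+\varepsilon(t)^2}+\kappa y.\tag{5}$$
Here $s,\kappa>0$, and $\varepsilon>0$ and $e$ are smooth and nonincreasing.

The graph of $W$ is a valley along $z=0$ of width $\varepsilon(t)$, whose floor descends as $y$ decreases. The term $e$ pushes $t$ upward and so narrows the valley.

The next lemma bounds the progress along the floor by the accumulated width. The obstacle is that for $\sigma=0$ a step may jump across the valley with almost no decrease. The factor $b$ places the possible jump lengths of $u$ and $v$ on two interlaced grids, so such jumps cannot alternate between the two coordinates.

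**Lemma 4.2.** *Let $\lambda_k\equiv0$. Assume that $\sigma>0$, or that the trial stepsize is a constant $\hat\tau$. There are $\kappa\in\,]0,1/4]$ and $C_2$, depending only on $\beta$ and $\sigma$, with the following property. For any order of the blocks, Algorithm 1 applied to $F$ from the origin satisfies*
$$-y_k\le C_2\Big(\varepsilon(0)+\sum_{j<k,\ i_j\in\{u,v\}}\varepsilon(t_j)\Big).$$

*Proof.* If $\sigma=0$, let $\zeta:=1-\beta^{1/16}$. If $\sigma>0$, let $\zeta:=\sigma/5$ and $\hat\tau:=\bar\tau$.

Let $\chi_0$ be the continuous $1$-periodic function that equals $1$ within distance $1/8$ of $\mathbb Z$, equals $-1$ within distance $1/8$ of $\mathbb Z+1/2$, and is affine in between. Define
$$J(z):=z\,\chi_0\Big(\log_\beta\frac{2|z|}{s\hat\tau}\Big),\qquad J(0):=0.$$
Then $|J(z)|\le|z|$, and $J$ is Lipschitz with modulus $1+8/\log(1/\beta)$. Set
$$C_1:=2+\frac8{\log(1/\beta)},\qquad C_0:=\frac{4C_1}\zeta,\qquad\kappa:=\frac1{2C_0}\le\frac\zeta4,$$
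and define the potential
$$Q:=C_0W+J(z)-y.$$
We have $Q\ge-y/2$ everywhere, and $Q=C_0\varepsilon(0)$ at the origin. A $t$-step increases $t$, because $\partial_tF\le0$, so it does not increase $Q$. It remains to show that a $u$- or $v$-step increases $Q$ by at most $3C_1\varepsilon/\kappa$, where $\varepsilon$ is the current width.

Mark the values after such a step by $+$, and let $p:=z/\sqrt{z^2+\varepsilon^2}$. With accepted stepsize $\tau$,
$$\begin{aligned}u\text{-step:}&\quad z^+-z=y^+-y=-\tau s(p+\kappa),\\ v\text{-step:}&\quad z^+-z=-(y^+-y)=-\tau s\sqrt\beta\,(p-\kappa).\end{aligned}$$
Let $\ell:=|z^+-z|$. The quantity $J(z)-y$ changes by at most $C_1\ell$. From $W^+\le W$ we get $|z^+|\le|z|+\varepsilon+\kappa\ell$, and hence
$$(1-\kappa)\ell\le2|z|+\varepsilon.\tag{6}$$

*Case 1: $|z|\le\varepsilon/\kappa$.* Then $\ell\le3\varepsilon/\kappa$ by (6), and the claim follows.

In the remaining cases $|z|>\varepsilon/\kappa$, so $|p|\ge1-\kappa$. The step is then directed toward $z=0$, and $|p\pm\kappa|\in[1-2\kappa,1+\kappa]\subset[1-\zeta,1+\zeta]$.

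*Case 2: $\ell\le(2-\zeta)|z|$.* Here $|z|-|z^+|=\min\{\ell,2|z|-\ell\}\ge\zeta\ell/2$. Thus
$$W-W^+\ge\zeta\ell/2-\varepsilon-\kappa\ell\ge\zeta\ell/4-\varepsilon,$$
and $Q^+-Q\le C_0\varepsilon\le3C_1\varepsilon/\kappa$.

*Case 3: $\ell>(2-\zeta)|z|$.* By (6), also $\ell\le(2+\zeta)|z|$. Since $|z|+|z^+|=\ell$, both $2|z|/\ell$ and $2|z^+|/\ell$ lie in $[1-\zeta,1+\zeta]$.

If $\sigma>0$, this case cannot occur. Indeed, it gives
$$W-W^+\le|z|-|z^+|+\varepsilon+\kappa\ell\le(\zeta+2\kappa)\ell<\sigma\ell/2,$$
whereas (3) requires $W-W^+\ge\sigma|p\pm\kappa|\,\ell\ge\sigma\ell/2$.

If $\sigma=0$, then $\tau\in\hat\tau\beta^{\mathbb Z}$ and $[(1-\zeta)^2,(1+\zeta)^2]\subset[\beta^{1/8},\beta^{-1/8}]$. So the argument of $\chi_0$, at both $z$ and $z^+$, lies within $1/8$ of $\mathbb Z$ for a $u$-step, and within $1/8$ of $\mathbb Z+1/2$ for a $v$-step. Hence $J(z^+)-J(z)$ equals $z^+-z$ for a $u$-step and $-(z^+-z)$ for a $v$-step. In both situations it equals $y^+-y$. Therefore $Q^+-Q=C_0(W^+-W)\le0$. ∎

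**Theorem 4.3.** *Let $\lambda_k\equiv0$. Assume that $\sigma>0$, or that the trial stepsize is constant. Let $L$ be a growth function, $N\ge3$, $\gamma>0$, $\delta\in\,]0,1[$ and $R\in[0,\infty]$, and suppose that*
$$1+\int_0^R\frac{d\rho}{\sqrt{L(\rho)}}\le\frac{c\delta}\gamma.\tag{7}$$
*Then there is a convex $C^\infty$ function $f:\mathbb R^N\to\mathbb R$ with the following properties.*

(i) *Assumption 1 holds with this $L$, scalar blocks, $g=0$, $x^0=0$ and $\Delta\le1$.*

(ii) *The function $f$ has a minimizer of norm at most $\sqrt2/\gamma$.*

(iii) *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\nabla f(x^k)\|>\gamma\quad\text{and}\quad f(x^k)-\min f\ge\tfrac12\qquad\text{for all }k\le\frac{c\delta NL(R)}{\gamma^2}.$$

*In particular, if $R=\infty$, these inequalities hold for all $k$.*

*Proof.* The function will depend only on three coordinates $t,u,v$.

*Step 1: construction.* Take $\kappa$ from Lemma 4.2 and $E$ from Lemma 2.2, and set $s:=\gamma/(\kappa b)$. By (7), we can make $s$ as small as needed by decreasing $c$.

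Let $\xi(t):=\sqrt{E(t_+)}$ for $t\le3R+3$, and $\xi(t):=0$ for larger $t$. This function is nonincreasing and bounded by $\sqrt2$. By Lemma 2.2,
$$A:=\int_{-1}^\infty\xi\le6\Big(1+\int_0^RL^{-1/2}\Big),\qquad\text{so}\qquad sA\le\frac{6c\delta}{\kappa b}.\tag{8}$$
Let $\eta$ be the convolution of $\xi$ with a fixed smooth probability density supported in $[0,1]$. Then $\eta$ is nonincreasing, $\xi(t)\le\eta(t)\le\xi(t-1)$, and $|\eta'|$ is bounded by an absolute constant.

Define $F$ by (5) with
$$\varepsilon:=2sE,\qquad e(t):=-s\int_0^t\eta .$$
Both $\varepsilon$ and $e$ are convex. The map $(z,\varepsilon)\mapsto\sqrt{z^2+\varepsilon^2}$ is convex and nondecreasing in $\varepsilon>0$, so $F$ is convex. With $q$ from the proof of Lemma 2.2, put
$$f:=\psi\circ F,\qquad\psi(r):=-\tfrac34+\tfrac14q(-4r-1).$$
The function $\psi$ is convex, with $0\le\psi'\le1$ and $\psi''\le4$. It equals $r$ for $r\ge-1/2$ and $-3/4$ for $r\le-1$. So $f$ is convex and $C^\infty$.

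*Step 2: proof of (i) and (ii).* For small $s$, all first partial derivatives of $F$ are bounded by $2s$, and
$$\partial_u^2F,\ \partial_v^2F\le\frac s\varepsilon=\frac1{2E(t)},\qquad\partial_t^2F\le s\Big(\frac{(\varepsilon')^2}\varepsilon+\varepsilon''+|\eta'|\Big)\le\frac12 .$$
If $t\le\rho$ and $\rho\ge0$, then $E(t)\ge1/L(\rho)$. Thus each pure second derivative of $f$ is at most $16s^2+L(\rho)/2\le L(\rho)$ on the ball of radius $\rho$. Also $\Delta=s\varepsilon(0)+3/4\le1$.

At $t=0$ and $u=bv=-1/(s\kappa)$ we have $F\le-1$. This point is therefore a minimizer, and its norm is at most $\sqrt2/\gamma$.

*Step 3: the run before it leaves the valley.* Let $K_0$ be the first $k$ with $F(x^k)<-1/4$, and let $k<K_0$. By convexity, every trial point of iteration $k$ satisfies $F\ge-1/4-4\bar\tau s^2\ge-1/2$. So iteration $k$ is an iteration on $F$.

The identity $\partial_uF+\partial_vF/b=2s\kappa$ gives $\|\nabla f(x^k)\|\ge\sqrt2\,bs\kappa>\gamma$. Moreover, $f(x^k)-\min f\ge1/2$. It remains to show that $\mathbb P(K_0\le K)\le\delta$ for $K:=c\delta NL(R)/\gamma^2$.

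Since $\partial_t^2F\le1$, a $t$-step has stepsize at least $\tau_*:=\min\{\underline\tau,\beta(1-\sigma)/(a+1/2)\}$. Since $-2s\le\partial_tF\le-s\eta$, it satisfies
$$\tau_*s\,\xi(t_k)\le t_{k+1}-t_k\le2\bar\tau s\le1 .$$
Consequently $\tau_*s\,\xi(t_k)^2\le\int_{t_k}^{t_{k+1}}\xi(t-1)\,dt$. The sum of $\xi(t_k)^2$ over all $t$-steps before $K_0$ is thus at most $A/(\tau_*s)$.

*Step 4: proof of (iii).* Let $\Sigma$ be $\varepsilon(0)$ plus the sum of $\varepsilon(t_k)$ over the $u$- and $v$-steps with $k+1\le\min\{K,K_0\}$. Given the past, such a step has probability $2/N$, and a $t$-step has probability $1/N$. Also $\varepsilon\le2s(\xi^2+1/L(R))$ on $[0,\infty[$. Hence
$$\mathbb E[\Sigma]\le4s+\frac{4A}{\tau_*}+\frac{4sc\delta}{\gamma^2},$$
where the last term is absent if $R=\infty$.

Along the run, $F\ge s\kappa y-sA$, and $sA\le1/8$ for small $c$. If $K_0$ is finite and at most $K$, Lemma 4.2 therefore gives $s\kappa C_2\Sigma\ge1/8$. By Markov's inequality, (7) and (8), this event has probability at most $8s\kappa C_2\mathbb E[\Sigma]\le C'c\delta$, with $C'$ independent of $c\le1$. This is at most $\delta$ for small $c$. ∎

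**Remark.** When $R=\infty$, the runs in (iii) have $t_k\to\infty$ almost surely. They have no accumulation point, in agreement with [16].

For $\sigma=0$, failure can occur at a slower growth. The test (3) then allows a block to oscillate forever while $\varphi$ hardly decreases.

**Proposition 4.4.** *Let $\sigma=0$, $\underline\tau<\beta\bar\tau$ and $\lambda_k\equiv0$. Suppose that $\int_0^\infty1/L<\infty$, and let $\delta\in\,]0,1[$. There are a convex function $f$ on $\mathbb R^3$ with two blocks, and a rule for the trial stepsizes, such that Assumption 1 holds with $g=0$ and a constant multiple of $L$, and*
$$\mathbb P\big(\|\nabla f(x^k)\|\ge1\text{ for all }k\big)\ge1-\delta.$$

*Proof.* The blocks are $t$ and $(u,w)$. Take $E$ from Lemma 2.2 with $R=\infty$, and let $e(t):=\int_t^\infty E$, which is finite and convex.

Let $t_0=0,t_1,\dots$ be the iterates of Algorithm 1 applied to $e$ alone, with trial stepsize $\underline\tau$. Since $e''\le1$, their stepsizes are bounded below. By (3), the nonincreasing sequence $E_n:=E(t_n)$ is therefore square-summable.

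Consider the means $\bar E_n:=(E_0+\dots+E_{n-1})/n$. They are nonincreasing, and they are square-summable by Hardy's inequality. Also $n\bar E_n$ is nondecreasing and $\bar E_{n+1}\ge E_n$.

For a large integer $n_0\ge2$ and a small $\theta>0$, define
$$w_n:=\theta\bar E_{n+n_0},\quad\vartheta_n:=w_n+w_{n+1},\quad\kappa_n:=\sqrt{6aw_n},\quad u_0:=0,\quad u_{n+1}:=u_n+\vartheta_n\kappa_n .$$
Note that $w_{n+1}/w_n\ge1-1/(n+n_0)$. We choose $n_0$, and then $\theta$, so that
$$\kappa_0\le1,\qquad\vartheta_0\le\underline\tau,\qquad(1-\kappa_0^2)(2-1/n_0)>2\beta .$$

Let $P$ be a $C^1$ function such that $-P'$ equals $\kappa_0$ on $]-\infty,0]$, interpolates the points $(u_n,\kappa_n)$ piecewise linearly, and vanishes beyond $\lim u_n$. Then $P$ is convex. It is bounded below because $\sum\vartheta_n\kappa_n^2<\infty$. On $[u_n,u_{n+1}]$,
$$P''=\frac{1-\kappa_{n+1}/\kappa_n}{\vartheta_n}\le\frac1{(n+n_0)w_n}\le\frac1{\theta E_0}.$$

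Let $H$ be smooth, even and convex, with $H(r)=|r|$ for $|r|\ge1$. Put $\varepsilon:=\theta E/(2n_0)$ and
$$f(t,u,w):=\varepsilon(t)H\big(w/\varepsilon(t)\big)+e(t)+P(u),\qquad x^0:=(0,0,w_0).$$
The perspective $\varepsilon H(w/\varepsilon)$ is convex, and it is nondecreasing in $\varepsilon$ because $H-rH'\ge0$. So $f$ is convex. We have $\partial_w^2f=O(1/E(t))$, and $\partial_t^2f$ is bounded because $(E')^2\le2E$ and $E''\le1$. Hence Assumption 1 holds with a multiple of $L$.

Use the trial stepsize $\underline\tau$ in the first block. When the second block has been drawn $n$ times before, use the element of $\vartheta_n\beta^{\mathbb Z}$ that lies in $[\underline\tau,\underline\tau/\beta[$.

Let $m$ and $n$ count the draws of the first and second block before iteration $k$. By the law of large numbers, if $n_0$ is large, then with probability at least $1-\delta$ we have $n+1\le2m+n_0$ for all $k$. On this event,
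$$w_n\ge w_{n+1}\ge\theta\bar E_{2n_0(m+1)}\ge\frac{\theta E_m}{2n_0}=\varepsilon(t_m).\tag{9}$$

We show by induction that $x^k=(t_m,u_n,(-1)^nw_n)$. By (9), the first term of $f$ equals $|w|$ at this point and at all points with larger $t$. So a $t$-step leads to $t_{m+1}$.

In the second block the gradient is $(-\kappa_n,(-1)^n)$. A stepsize $\tau\ge\vartheta_n/\beta$ increases $f$ by at least $\tau(1-\kappa_n^2)-2w_n>0$, so it is rejected. The stepsize $\vartheta_n$ leads to $(u_{n+1},(-1)^{n+1}w_{n+1})$. By (9), it decreases $f$ by at least
$$\vartheta_n\kappa_n\kappa_{n+1}\ge6a\vartheta_nw_{n+1}\ge2a\vartheta_n^2\ge a\vartheta_n^2(1+\kappa_n^2),$$
so it is accepted. This completes the induction, and $|\partial_wf(x^k)|=1$ for all $k$. ∎

These results together give the exact threshold.

**Theorem 4.5.** *Fix the parameters of Algorithm 1 with $\underline\tau<\beta\bar\tau$, and let $L$ be a growth function. The following statements are equivalent.*

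(i) *For every problem satisfying Assumption 1 with a constant multiple of $L$, and for all admissible trial stepsizes and boosts, $\liminf_kG(x^k)=0$ almost surely.*

(ii) *$\int_0^\infty L^{-1/2}=\infty$ in the case $\sigma>0$, and $\int_0^\infty L^{-1}=\infty$ in the case $\sigma=0$.*

*Proof.* Under (ii), $\Phi$ is unbounded. Theorem 4.1 then gives $T_\gamma<\infty$ almost surely for every $\gamma>0$, so $\inf_kG(x^k)=0$. If $G(x^k)=0$ for some $k$, the sequence is constant from then on. In either case $\liminf_kG(x^k)=0$.

If (ii) fails, apply Theorem 4.3 with $R=\infty$ and small $\gamma$ when $\sigma>0$, and Proposition 4.4 when $\sigma=0$. ∎

**Remark.** For $\sigma>0$ the obstruction needs more than one block. Suppose that $N=1$ and $\lambda_k\equiv0$. Every step before $T_\gamma$ then has length at most $(r_k-r_{k+1})/(\sigma\gamma)$. So the iterates stay within $\Delta/(\sigma\gamma)$ of $x^0$, and Proposition 3.1 gives
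$$T_\gamma\le C\Delta\,L\big(2h+\Delta/(\sigma\gamma)\big)/\gamma^2$$
for every $L$.

### 4.3 Convergence of the synchronized method

We now recover this bound for any number of blocks. Write $\omega_k:=\sqrt{\tau_k/\bar\tau}$, so that a rejection halves $\omega_k$.

Define $D$ and $S$ for Algorithm 2 as before. In particular, $D_i=0$ for each block that would be rejected. If block $i$ would be accepted, the test and (1) give
$$\Delta_i\ge-\Big(\langle\nabla_if(x^k),D_i\rangle+g_i(x_i^k+D_i)-g_i(x_i^k)+\frac{\|D_i\|^2}{2\tau_k}\Big)\ge\frac{\|D_i\|^2}{2\tau_k}.\tag{10}$$
Hence $\|D\|^2\le2\tau_kS$.

Call iteration $k$ *regular* if every block would be accepted. This property is determined by the past. At a regular iteration, $D$ is a full proximal gradient step. At an irregular one, $D$ is biased, but a rejection occurs with probability at least $1/N$. We pay for the bias with the expected decrease of $\omega_k$.

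**Theorem 4.6.** *Suppose Assumption 1 holds. Let $\gamma>0$, $\delta\in\,]0,1[$ and $R:=(8h+4\Delta/\gamma)/\delta$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$T_\gamma\le\frac{4N}\delta\Big(\frac\Delta{\gamma^2}+\bar\tau\Big)\hat L(R).$$
*In particular, $\liminf_kG(x^k)=0$ almost surely, whatever the growth of $L$.*

*Proof.* Let $k<T_\gamma$. At a regular iteration, $\|D\|\ge\tau_k\gamma$, so $\|D\|\le2S/\gamma$. At an irregular one,
$$\|D\|\le\frac{\|D\|^2}{2h\omega_k}+\frac{h\omega_k}2\le\frac{\bar\tau S}h+\frac{h\omega_k}2,\qquad\mathbb E_k[h\omega_{k+1}]\le h\omega_k-\frac{h\omega_k}{2N}.$$
In both cases $\|D\|^2/(2h)\le\bar\tau S/h$. By (2), the process
$$\varrho(x^k)+h\omega_k+(2/\gamma+2\bar\tau/h)\,r_k,$$
stopped at $T_\gamma$, is a nonnegative supermartingale. Its initial value is $4h+2\Delta/\gamma$. So, with probability at least $1-\delta/2$, we have $\varrho(x^k)\le R$ for all $k\le T_\gamma$. On this event (4) applies.

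Next, $r_k+\frac23\gamma^2\tau_k$ decreases in conditional expectation by at least $\gamma^2\tau_k/(2N)$ for $k<T_\gamma$. The first term provides this decrease at regular iterations, and the second at irregular ones. Hence
$$\mathbb E\Big[\sum_{k<T_\gamma}\tau_k\Big]\le2N(\Delta/\gamma^2+\bar\tau).$$
Markov's inequality and (4) give the bound on $T_\gamma$. The last assertion follows as in Theorem 4.5. ∎

**Theorem 4.7.** *Suppose Assumption 1 holds, $f$ is convex, and $\varphi$ has a minimizer $x^*$. Let $V_0:=2\|x^0-x^*\|^2+23\bar\tau\Delta$. Then Algorithm 2 has the following properties.*

(i) *For each $\delta\in\,]0,1[$, with probability at least $1-\delta$,*
$$\varphi(x^k)-\min\varphi\le\frac{NV_0\,\hat L\big(4\sqrt{V_0/\delta}\big)}{\delta\,(k+1)}\qquad\text{for all }k.$$

(ii) *Almost surely, the stepsize changes finitely often, $\varphi(x^k)-\min\varphi=o(1/k)$, and $(x^k)$ converges to a minimizer of $\varphi$.*

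*Proof.* Write $X_k:=\|x^k-x^*\|$ and define
$$V_k:=(1+\omega_k)X_k^2+(20\bar\tau+3\tau_k)\,r_k .$$
We claim that
$$\mathbb E_k[V_{k+1}]\le V_k-2\tau_kr_k/N.\tag{11}$$

Suppose first that iteration $k$ is regular. Then $D$ minimizes the $1/\tau_k$-strongly convex function
$$d\mapsto\langle\nabla f(x^k),d\rangle+g(x^k+d)-g(x^k)+\|d\|^2/(2\tau_k).$$
By (10), the minimum is at least $-S$. By the convexity of $f$, the value at $x^*-x^k$ is at most $-r_k+X_k^2/(2\tau_k)$. Strong convexity then gives
$$\mathbb E_k[X_{k+1}^2]-X_k^2=\frac{\|x^k+D-x^*\|^2-X_k^2}N\le\frac{2\tau_k}N(S-r_k).$$
Since $1\le1+\omega_k\le2$ and $\mathbb E_k[r_k-r_{k+1}]=S/N$, inequality (11) follows.

Suppose now that iteration $k$ is irregular. A rejection leaves $x^k$ unchanged and halves $\omega_k$. Therefore
$$\begin{aligned}\mathbb E_k[(1+\omega_{k+1})X_{k+1}^2]-(1+\omega_k)X_k^2&\le\frac1N\Big(4X_k\|D\|+2\|D\|^2-\frac{\omega_k}2X_k^2\Big)\\&\le\frac{10\|D\|^2}{N\omega_k}\le\frac{20\bar\tau S}N .\end{aligned}$$
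The expected decrease of $20\bar\tau r_k$ cancels this term. The term $3\tau_kr_k$ decreases in conditional expectation by at least $9\tau_kr_k/(4N)$. This proves (11).

(i) By (11), Ville's inequality and Markov's inequality, with probability at least $1-\delta$ we have both
$$\sup_kX_k^2\le2V_0/\delta\qquad\text{and}\qquad\sum_k\tau_kr_k\le NV_0/\delta.$$
The first bound gives $\varrho(x^k)\le X_k+X_0+2h\le4\sqrt{V_0/\delta}$, so (4) applies. Since $\tau_kr_k$ is nonincreasing, the second gives $(k+1)\tau_kr_k\le NV_0/\delta$.

(ii) Letting $\delta\to0$, we find that almost surely $(x^k)$ is bounded, $\tau_k$ is eventually constant, and $\sum_kr_k<\infty$. As $r_k$ is nonincreasing, $r_k=o(1/k)$. By lower semicontinuity, every accumulation point is a minimizer.

By (11), $V_k$ converges almost surely, and hence so does $X_k$. Apply this to a countable dense subset of $\operatorname{argmin}\varphi$. By density, almost surely $\|x^k-\bar x\|$ converges for every minimizer $\bar x$. Taking $\bar x$ to be an accumulation point shows that $x^k\to\bar x$. ∎

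## 5 Polynomial growth

Let $L(R)=(1+R)^p$, $\Delta\le1$ and $N\ge3$. The table gives the worst-case median of $T_\gamma$ as $\gamma\to0$. It follows from Theorems 4.1, 4.3 and 4.6 with $\delta=1/4$.

| Growth | Algorithm 1 with $\sigma>0$ | Algorithm 2 |
|---|---|---|
| $0\le p<2$ | $\Theta(N\gamma^{-4/(2-p)})$ | $O(N\gamma^{-2-p})$ |
| $p=2$ | $N\exp(\Theta(1/\gamma))$ | $O(N\gamma^{-4})$ |
| $p>2$ | $\infty$ | $O(N\gamma^{-2-p})$ |

The gap also appears in function values on convex problems. Let $p=2$, and suppose that a minimizer lies within distance $\rho\ge1$ of $x^0$. By Theorem 4.3, Algorithm 1 can need $e^{c\rho}$ iterations, for large $\rho$, to bring the objective gap below $1/2$. By Theorem 4.7, Algorithm 2 needs $O(N\rho^4)$.

Nonnegative matrix factorization and its symmetric variant, the main applications in [16], have a quartic $f$ and a convex $g$. They therefore satisfy Assumption 1 with a multiple of $(1+R)^2$. With the Armijo test, Algorithm 1 reaches approximate stationarity on these models almost surely, with no boundedness assumption. Algorithm 2 does so in $O(N\gamma^{-4})$ iterations. For $\sigma=0$, quadratic growth alone gives no such guarantee. We do not claim that these particular models attain our lower bounds.

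## 6 Conclusions and future work

Local Lipschitz continuity is enough for the full gradient method, but it is not enough when each block backtracks on its own. The admissible growth of the moduli is given exactly by an integral test, and convexity does not remove the obstruction. A shared stepsize restores the one-block guarantees for every growth.

Three questions remain open. First, Theorem 4.3 concerns the method without boosts, and a suitably designed boosted linesearch might escape the valley. Second, Proposition 4.4 uses the freedom in the trial stepsizes. For $\sigma=0$ and a constant trial stepsize, our results place the critical exponent only in $[1,2]$. Third, it would be useful to extend the positive results to nonconvex $g$, and to let the shared stepsize increase while preserving Theorem 4.7.

## References

1. A. Beck, *First-Order Methods in Optimization*, SIAM, 2017.
2. A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009).
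3. J. Y. Bello Cruz, T. T. A. Nghia, On the convergence of the forward–backward splitting method with linesearches, *Optim. Methods Softw.* 31 (2016).
4. J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* 195 (2022).
5. P. L. Combettes, J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, *SIAM J. Optim.* 25 (2015).
6. T. Gao, S. Lu, J. Liu, C. Chu, On the convergence of randomized Bregman coordinate descent for non-Lipschitz composite problems, *ICASSP*, 2021.
7. X. Jia, C. Kanzow, P. Mehlitz, Convergence analysis of the proximal gradient method in the presence of the Kurdyka–Łojasiewicz property without global Lipschitz assumptions, *SIAM J. Optim.* 33 (2023).
8. C. Kanzow, P. Mehlitz, Convergence properties of monotone and nonmonotone proximal gradient methods revisited, *J. Optim. Theory Appl.* 195 (2022).
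9. Z. Lu, L. Xiao, On the complexity analysis of randomized block-coordinate descent methods, *Math. Program.* 152 (2015).
10. Z. Lu, L. Xiao, A randomized nonmonotone block proximal gradient method for a class of structured nonlinear programming, *SIAM J. Numer. Anal.* 55 (2017).
11. L. F. Maia, D. H. Gutman, The randomized block coordinate descent method in the Hölder smooth setting, arXiv:2403.08080.
12. Y. Malitsky, K. Mishchenko, Adaptive gradient descent without descent, *ICML*, 2020.
13. Yu. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, *SIAM J. Optim.* 22 (2012).
14. V. Patel, A. S. Berahas, Gradient descent in the absence of global Lipschitz continuity of the gradients, *SIAM J. Math. Data Sci.* 6 (2024).
15. A. Patrascu, I. Necoara, Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization, *J. Global Optim.* 61 (2015).
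16. P. Pérez-Aros, D. Torregrosa-Belén, Randomized block proximal method with locally Lipschitz continuous gradient, arXiv:2504.11410.
17. M. J. D. Powell, On search directions for minimization algorithms, *Math. Program.* 4 (1973).
18. P. Richtárik, M. Takáč, Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function, *Math. Program.* 144 (2014).
19. S. Salzo, The variable metric forward-backward splitting algorithm under mild differentiability assumptions, *SIAM J. Optim.* 27 (2017).
20. P. Tseng, S. Yun, A coordinate gradient descent method for nonsmooth separable minimization, *Math. Program.* 117 (2009).
21. J. Warga, Minimizing certain convex functions, *J. Soc. Indust. Appl. Math.* 11 (1963).
22. S. Yagishita, M. Ito, Proximal gradient-type method with generalized distance and convergence analysis without global descent lemma, arXiv:2505.00381.
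23. Z. Yang, L. Jiang, T. Liu, M.-C. Yue, An error bound-based convergence analysis framework for a class of randomized algorithms, arXiv:2603.17438.
24. Randomized block and parallel proximal linearization without mandatory sweeps, arXiv:2612.27491.
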